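# SELF–DUAL EMBEDDING AND THE OPTIMAL VALUE OF ILL–POSED CONIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The self-dual embedding of Luo, Sturm and Zhang finds a complementary solution pair of a conic program if there is one, and it detects strong infeasibility. In the other cases its weakly centered sequences may give only bounds on the optimal value. We determine when this defect can be removed. Before embedding the program, we add two variables and a redundant constraint described by a convex function $\Psi$ of one variable.

Consider a $\sigma$-compact family of programs over a closed, solid and pointed cone. We prove that $\Psi$ can be chosen so that, on the whole family, every weakly centered sequence yields the optimal value as a limit, if and only if some method that reads the data with finite precision yields it as a limit. No constraint qualification is assumed, and data errors of the order of the path parameter are allowed. A second embedding, under the corresponding condition, decides attainment in the limit and converges to the optimal solution of least norm when there is one.

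Both conditions hold for all programs over a cone definable in an o-minimal structure. For semialgebraic cones one may take $\Psi=\exp$; in general $\Psi$ depends on the family. We also construct a three-dimensional cone for which no finite-precision method converges on all programs. No rate of convergence is claimed.

**Key words:** Self–duality, conic convex programming, duality gap, weak infeasibility, inexact data, interior point method.

**AMS subject classification:** 90C25, 90C46, 90C51, 03E15.

## 1 Introduction

An iterative method for conic programming is usually run without knowing whether the program is feasible, whether its infimum is attained, or whether it has a duality gap. One would like the iterates to answer these questions. For linear programming, the self-dual embedding of Ye, Todd and Mizuno [19] produces an optimal solution or a Farkas certificate from a freely chosen starting point.

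Luo, Sturm and Zhang [10] carried this technique over to general cones. They showed that any *weakly centered* sequence for the embedding reveals a complementary solution pair, or strong infeasibility of the primal or the dual, whenever one of these occurs. In the absence of strong infeasibility, their Theorem 6 gives
$$\limsup_{k\to\infty}\frac{c^{T}x^{(k)}+z_0^{(k)}}{x_0^{(k)}}\le p^*, \tag{1}$$
where $p^*$ is the optimal value and $x_0,z_0$ are the homogenizing variables. The bound can be strict. Applied to the duals in their Examples 5 and 6, it gives $0$ for an infeasible program, and $-2/3$ for a program with value $1/3$. Their complete classification (Theorem 8) assumes Slater's condition.

Two lines of later work address this difficulty. The first uses facial reduction [2]. For semidefinite programming, De Klerk, Roos and Terlaky [7] embedded Ramana's extended dual [14], which closes the gap at the cost of many additional matrix variables. Permenter, Friberg and Andersen [13] alternate between the embedding and facial reduction, and Lourenço, Muramatsu and Tsuchiya [9] solve a semidefinite program completely by repeated calls to an interior point oracle. Both procedures need exact solutions of their subproblems.

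The second line studies a single sequence. Tsuchiya, Lourenço, Muramatsu and Okuno [16] proved, for semidefinite programs without strong infeasibility, that the modified objective values of certain infeasible interior point methods converge to a number between the primal and dual values. In [17] they showed that the limits of the underlying perturbed values fill a finite gap if both singularity degrees are one, and need not do so otherwise. Partial classifications by other methods appear in [5, 8].

In this paper we turn (1) into a limit and an equality, and we identify the families of programs on which this is possible. We adjoin a redundant constraint $t\ge\Psi(e^Tx)$ and apply the embedding of [10] to the resulting program. Theorem 1 states that if $\Psi$ grows fast enough for the given program, then the quotient in (1) converges to $p^*\in[-\infty,\infty]$ along every weakly centered sequence. Theorem 2, our main result, concerns a $\sigma$-compact family of programs. It states that one function $\Psi$ serves the whole family if and only if $p^*$ is obtainable as a limit on that family by *any* finite-precision method. Theorem 3 gives the corresponding result for attainment and for the least-norm optimal solution.

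Several ingredients have a history. Reading the residuals of an interior point method as a perturbation of the program is central to [16]. The new constraint turns this perturbation into a penalty on large solutions, in the spirit of Tikhonov regularization [15]. The link between $\sigma$-compactness and domination by a single function goes back to Hurewicz; see [6]. The relation between limit computation and the first Baire class is also known [3], and other barriers for optimization from inexact input are studied in [1].

Section 2 recalls the embedding. Section 3 introduces the lifted program, and Section 4 analyzes its weakly centered sequences. Section 5 contains the main theorem and examples. Optimal solutions are treated in Section 6, and Section 7 concludes.

## 2 Preliminaries

Throughout, $\mathcal K\subset\mathbb R^n$ is a *proper* cone, that is, a closed, solid and pointed convex cone. Its dual cone is $\mathcal K^*$. We consider
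$$\text{(P)}\qquad p^*=\inf\{c^Tx\mid x\in(b+\mathcal A)\cap\mathcal K\},$$
$$\text{(D)}\qquad d^*=\inf\{b^Tz\mid z\in(c+\mathcal A^\perp)\cap\mathcal K^*\},$$
where $\mathcal A$ is a linear subspace, $b\in\mathcal A^\perp$ and $c\in\mathcal A$.

Weak duality reads $p^*\ge-d^*$, and equality holds if $b+\mathcal A$ meets $\operatorname{int}\mathcal K$. The program (P) is *strongly infeasible* if $\operatorname{dist}(b+\mathcal A,\mathcal K)>0$. This is equivalent to the existence of a *dual improving direction*, a vector $z\in\mathcal A^\perp\cap\mathcal K^*$ with $b^Tz<0$. Any other infeasible program is *weakly infeasible*. See [10, Section 2].

We call $I=(\mathcal A,b,c)$ an *instance*, and we represent $\mathcal A$ by its orthogonal projector $P_{\mathcal A}$. The instances then form a closed set $\mathcal I\subset\mathbb R^{n^2+2n}$. A set is *$\sigma$-compact* if it is a countable union of compact sets. In particular, $\mathcal I$ is $\sigma$-compact.

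Choose $u_p\in\operatorname{int}\mathcal K$, $u_d\in\operatorname{int}\mathcal K^*$ and $u_0,v_0>0$, and put $\gamma=u_p^Tu_d+u_0v_0$. The embedding (E) of [10, Section 6] minimizes $\gamma y_0$ subject to
$$\begin{aligned}
&x-y_0u_p\in(x_0-y_0u_0)b+\mathcal A,\\
&z-y_0u_d\in(x_0-y_0u_0)c+\mathcal A^\perp,\\
&z_0-y_0v_0=-c^T(x-y_0u_p)-b^T(z-y_0u_d),\\
&u_d^Tx+u_p^Tz+v_0x_0+u_0z_0=(1+y_0)\gamma,\\
&x\in\mathcal K,\quad z\in\mathcal K^*,\quad x_0\ge0,\quad z_0\ge0 .
\end{aligned}\tag{2}$$

We use two facts from [10]. First, every feasible point satisfies $x^Tz+x_0z_0=\gamma y_0$; this is equation (16) there. Second, Theorem 10 there gives the following.

**Proposition 1** *Let $\nu$ be the parameter of a logarithmically homogeneous barrier for $\mathcal K$, and let $\omega_0=\gamma/(\nu+1)$. For every instance and every $y>0$, the system (2) has a solution with $y_0=y$ and $x_0z_0=\omega_0y$.*

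Every proper cone has such a barrier [12]. Note that $\omega_0$ does not depend on the instance.

**Definition 1** *A sequence of solutions of (2) is* weakly centered *if $y_0^{(k)}\to0$ and, for some $\omega>0$,*
$$x_0^{(k)}z_0^{(k)}\ge\omega y_0^{(k)}>0\quad\text{for all }k. \tag{3}$$
*It is* weakly centered up to data errors *if the same holds, except that the $k$-th point solves (2) for an instance $I_k$ with $\|I_k-I\|=O(y_0^{(k)})$. The vectors $u_p,u_d$ and the numbers $u_0,v_0$ stay fixed.*

The first notion is that of [10], and it is a special case of the second. We often omit the index $k$. Constants in $O(\cdot)$ may depend on the instance and the sequence, but not on $k$.

**Lemma 1** *A sequence that is weakly centered up to data errors is bounded and satisfies $x_0z_0\le\gamma y_0$. Moreover,*
$$\operatorname{dist}(x-x_0b,\mathcal A)=O(y_0),\quad \operatorname{dist}(z-x_0c,\mathcal A^\perp)=O(y_0),\quad c^Tx+b^Tz+z_0=O(y_0), \tag{4}$$
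*and for each fixed $w\in b+\mathcal A$,*
$$z^Tw=x_0\,c^Tw-(c^Tx+z_0)+O(y_0). \tag{5}$$

**Proof.** Boundedness follows from the fourth line of (2), because $u_p$ and $u_d$ are interior points. The bound on $x_0z_0$ follows from $x^Tz\ge0$.

The first three lines of (2) give (4) with the data of $I_k$. Since the sequence is bounded, replacing these data by those of $I$ changes each expression by $O(y_0)$.

Finally, $w-b\in\mathcal A$ implies $(w-b)^T(z-x_0c)=O(y_0)$. Using $b^Tc=0$ and the last relation in (4), we obtain (5). □

## 3 The Lifted Model

Fix $e\in\operatorname{int}\mathcal K^*$. On $\mathcal K$, the function $e^Tx$ is bounded above and below by positive multiples of $\|x\|$.

**Definition 2** *A* gauge *is a convex nondecreasing function $\Psi:[0,\infty)\to[0,\infty)$ such that $\Psi(R)/R\to\infty$ as $R\to\infty$.*

For a gauge $\Psi$, let
$$\mathcal K_\Psi=\{(x,r,t)\mid x\in\mathcal K,\ r>0,\ t\ge r\Psi(e^Tx/r)\}\ \cup\ \{(0,0,t)\mid t\ge0\}.$$
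The first set is the epigraph of a perspective function, so it is a convex cone with nonempty interior. Because $\Psi$ is superlinear, its closure is $\mathcal K_\Psi$. Since $\mathcal K_\Psi\subset\mathcal K\times\mathbb R_+^2$, this cone is proper.

The *lifted program* $(\mathrm P_\Psi)$ has the cone $\mathcal K_\Psi$ and the data
$$\tilde{\mathcal A}=\mathcal A\times\{0\}\times\mathbb R,\qquad \tilde b=(b,1,0),\qquad \tilde c=(c,0,0).$$
Its feasible points are the triples $(x,1,t)$ with $x$ feasible for (P) and $t\ge\Psi(e^Tx)$. Hence its optimal value is $p^*$.

Let $(\mathrm E_\Psi)$ be the embedding (2) of $(\mathrm P_\Psi)$. We write its conic variables as $\tilde x=(x,r,t)$ and $\tilde z=(z,r',t')$, and we put
$$\theta^{(k)}=\frac{c^Tx^{(k)}+z_0^{(k)}}{x_0^{(k)}}.$$

**Remark 1** For $\Psi=\exp$, the new constraint is a single three-dimensional exponential cone constraint on $(e^Tx,r,t)$. If $F$ is a logarithmically homogeneous self-concordant barrier for $\mathcal K$ with parameter $\nu$, then
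$$F(x)-\log\big(r\log(t/r)-e^Tx\big)-\log r-\log t$$
is one for $\mathcal K_\Psi$ with parameter $\nu+3$.

The growth required of $\Psi$ is measured by
$$\rho(I,q,R)=\min\{\operatorname{dist}(x,b+\mathcal A)+\max(c^Tx-q,0)\mid x\in\mathcal K,\ e^Tx\le R\},$$
where $q\in\mathbb R$ and $R\ge0$. The minimum is over a compact set that does not depend on $I$. Therefore $\rho$ is continuous in $I$, and it is positive whenever $q<p^*(I)$. It is nonincreasing in $q$ and in $R$.

**Definition 3** *A gauge $\Psi$ is* adequate *for $I$ if*
$$\lim_{R\to\infty}\frac{\Psi(R)\,\rho(I,q,R)}{R}=\infty\quad\text{for every real }q<p^*(I).$$

We show in Section 5 that every instance has an adequate gauge.

## 4 Weakly Centered Sequences

The next theorem sharpens (1). Its proof rests on one observation: by weak centrality, $z_0/x_0$ dominates a multiple of the residual times $\Psi(e^Tx/r)$.

**Theorem 1** *Let $\Psi$ be adequate for $I$. Consider a sequence for $(\mathrm E_\Psi)$ that is weakly centered up to data errors. Then the following hold.*

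1. *$\lim_{k\to\infty}\theta^{(k)}=p^*$, whether $p^*$ is finite, $+\infty$ or $-\infty$.*
2. *If (P) is strongly infeasible, then $\liminf z_0^{(k)}>0$, and every cluster point of the bounded sequence $z^{(k)}/z_0^{(k)}$ is a dual improving direction for (P). Otherwise $z_0^{(k)}\to0$ and $\operatorname{dist}(x^{(k)}/x_0^{(k)},b+\mathcal A)\to0$.*
3. *If $p^*$ is finite, then $z_0^{(k)}/x_0^{(k)}\to0$ and $c^Tx^{(k)}/x_0^{(k)}\to p^*$.*

**Proof.** Applied to the lifted data, (4) gives
$$\begin{gathered}
\operatorname{dist}(x-x_0b,\mathcal A)=O(y_0),\qquad r=x_0+O(y_0),\\
\operatorname{dist}(z-x_0c,\mathcal A^\perp)=O(y_0),\qquad t'=O(y_0),\\
c^Tx+b^Tz+r'+z_0=O(y_0).
\end{gathered}\tag{6}$$

*Step 1: strong infeasibility.* Consider a cluster point of the sequence at which $z_0>0$. Since $x_0z_0\le\gamma y_0$, it has $x_0=0$. By (6) it has $r=0$, and then $x=0$ by the definition of $\mathcal K_\Psi$. Also by (6),
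$$t'=0,\qquad z\in\mathcal A^\perp,\qquad b^Tz+r'=-z_0<0 .$$
Because $(z,r',0)\in\mathcal K_\Psi^*$, we have $z^Tw+r's\ge0$ for all $w\in\mathcal K$ and $s>0$. Thus $z\in\mathcal K^*$ and $r'\ge0$, so $z$ is a dual improving direction. Consequently, $z_0\to0$ unless (P) is strongly infeasible.

Suppose now that (P) is strongly infeasible, with dual improving direction $\bar z$. Then
$$0\le\bar z^Tx=x_0\,b^T\bar z+O(y_0),$$
so $x_0=O(y_0)$. By (3), $z_0$ is bounded away from zero. The previous paragraph therefore applies to every cluster point. It follows that $x\to0$ and $x_0\to0$, and hence $\theta\to\infty=p^*$. This settles the strongly infeasible case.

In the rest of the proof $z_0\to0$. By (3),
$$\epsilon:=y_0/x_0\le z_0/\omega\to0 .$$
Hence (6) gives $r/x_0\to1$ and $\operatorname{dist}(x/x_0,b+\mathcal A)\to0$. This completes item 2.

*Step 2: the upper bound.* Let $w$ be feasible for (P), and let $\tilde w=(w,1,\Psi(e^Tw))$. By (5),
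$$0\le\tilde z^T\tilde w/x_0=c^Tw-\theta+O(\epsilon).$$
Thus $\limsup\theta\le p^*$. This is trivially true if (P) is infeasible.

*Step 3: the lower bound.* For large $k$ we have $r>0$. Put $\hat x=x/r\in\mathcal K$ and $R=e^T\hat x$. By (6), there is a constant $C>0$ with
$$\operatorname{dist}(\hat x,b+\mathcal A)\le C\epsilon .$$
By Lemma 1, there is a constant $T>0$ with $t\le T$, and so $\Psi(R)\le t/r\le T/r$. Now (3) yields
$$\frac{z_0}{r}\ge\frac{\omega\epsilon}{r}\ge\frac{\omega}{T}\,\epsilon\,\Psi(R). \tag{7}$$
We claim that
$$\liminf_{k\to\infty}\Big(c^T\hat x+\frac{z_0}{2r}\Big)\ge p^*. \tag{8}$$

Suppose not. Then there is a real $q<p^*$ such that $c^T\hat x+z_0/(2r)\le q$ along a subsequence. On this subsequence $c^T\hat x\le q$, and therefore
$$\rho(I,q,R)\le C\epsilon\to0 .$$
Since $\rho(I,q,\cdot)$ is positive and nonincreasing, we must have $R\to\infty$. Choose $C'$ such that $|c^Tw|\le C'e^Tw$ on $\mathcal K$. By (7),
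$$q\ \ge\ -C'R+\frac{\omega}{2CT}\,\rho(I,q,R)\,\Psi(R).$$
The right-hand side tends to $+\infty$ because $\Psi$ is adequate. This contradiction proves (8).

We have $\theta=(r/x_0)(c^T\hat x+z_0/r)$ and $r/x_0\to1$. Step 2 and (8) therefore give item 1. If $p^*$ is finite, then $c^T\hat x+z_0/r\to p^*$, and subtracting (8) gives $\limsup z_0/(2r)\le0$. Item 3 follows. □

**Remark 2** One may compute $\theta^{(k)}$ with the objective vector of $I_k$ in place of $c$. This changes it by $O(y_0/x_0)=O(z_0)$. The change is bounded, and it tends to zero unless $\theta^{(k)}\to\infty$. The limit is therefore unaffected.

**Remark 3** In [10, Remark 7], a primal improving direction leaves it open whether (P) is unbounded or infeasible. Theorem 1 has no such exception, because $(\mathrm P_\Psi)$ has no improving direction.

## 5 Existence of Adequate Gauges

A gauge is useful only if it can be chosen without solving the program. We therefore look for one gauge that serves a whole family $\mathcal F\subseteq\mathcal I$, and we compare the embedding with all other methods on that family.

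**Definition 4** *A* name *of $I\in\mathcal I$ is a sequence $a_1,a_2,\dots$ with $a_k\in2^{-k}\mathbb Z^{n^2+2n}$ and $\|a_k-I\|_\infty\le2^{-k}$. A* finite-precision method *is a sequence of arbitrary real-valued maps $M_k(a_1,\dots,a_k)$. It* converges to $f:\mathcal F\to[-\infty,\infty]$ on $\mathcal F$ *if $M_k(a_1,\dots,a_k)\to f(I)$ for every $I\in\mathcal F$ and every name of $I$.*

The maps $M_k$ may use complete knowledge of $\mathcal K$ and $\mathcal F$, and they need not be computable. The only restriction is that each estimate uses finitely many digits of the data.

**Lemma 2** *Let $Z$ be a compact space and $\pi$ a continuous map of $Z$ onto $\mathcal C\subset\mathcal I$. Let $f_k:Z\to\mathbb R$ be continuous, and suppose that $f_k\to f\circ\pi$ pointwise, where $f:\mathcal C\to[-\infty,\infty]$. Then $\{I\in\mathcal C\mid f(I)>q\}$ is $\sigma$-compact for every real $q$.*

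**Proof.** This set is the union over $m\ge1$ of the compact sets
$$\pi\big(\{\zeta\in Z\mid f_k(\zeta)\ge q+1/m\text{ for all }k\ge m\}\big).\qquad\square$$

**Lemma 3** *For $j=1,2,\dots$, let $q_j\in\mathbb R$ and let $\mathcal C_j\subset\mathcal I$ be a nonempty compact set on which $p^*>q_j$. Then there is a gauge that is adequate for every instance $I$ with the following property: for each $q<p^*(I)$, some $j$ satisfies $q\le q_j$ and $I\in\mathcal C_j$.*

**Proof.** By continuity and compactness, the numbers
$$m_j(N)=\min_{I\in\mathcal C_j}\rho(I,q_j,N),\qquad N=1,2,\dots,$$
are positive. Define
$$g_N=\frac{N^2}{\min_{j\le N}m_j(N)},\qquad \Psi(R)=R^2+\sum_{N\ge1}g_N\max(R-N+2,\,0).$$
The sum is locally finite, so $\Psi$ is a gauge. Moreover, $\Psi(R)\ge g_N$ for $R\ge N-1$.

Let $I\in\mathcal C_j$ and $q\le q_j$. If $N\ge j$ and $N-1\le R\le N$, then
$$\Psi(R)\,\rho(I,q,R)\ge g_N\,m_j(N)\ge N^2\ge R^2 .$$
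The lemma follows. □

We can now prove the main result.

**Theorem 2** *Let $\mathcal K$ be a proper cone and let $\mathcal F\subseteq\mathcal I$ be $\sigma$-compact. The following statements are equivalent.*

1. *Some finite-precision method converges to $p^*$ on $\mathcal F$.*
2. *For every real $q$, the set $\{I\in\mathcal F\mid p^*(I)>q\}$ is $\sigma$-compact.*
3. *Some gauge is adequate for all $I\in\mathcal F$.*
4. *There is a gauge $\Psi$ such that, for every $I\in\mathcal F$, every weakly centered sequence for $(\mathrm E_\Psi)$ satisfies $\theta^{(k)}\to p^*(I)$.*

*With the gauge of item 3, all conclusions of Theorem 1 hold on $\mathcal F$, also in the presence of data errors.*

**Proof.** In proving item 2 from item 1 or item 4, it suffices to consider a compact subset $\mathcal C$ of $\mathcal F$.

*1 ⇒ 2.* Let $Z$ consist of the pairs $(I,a)$, where $I\in\mathcal C$ and $a$ is a name of $I$. Each $a_k$ ranges over a finite set, so $Z$ is compact in the product topology. Each $M_k$ is continuous on $Z$, and the projection of $Z$ onto $\mathcal C$ is surjective. Lemma 2 applies.

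*4 ⇒ 2.* Fix the starting point of $(\mathrm E_\Psi)$, and take $\omega_0$ from Proposition 1 for the cone $\mathcal K_\Psi$. Let $Z$ consist of the pairs formed by an instance $I\in\mathcal C$ and a sequence of feasible points of its embedding $(\mathrm E_\Psi)$ with
$$y_0^{(k)}=2^{-k},\qquad x_0^{(k)}z_0^{(k)}\ge\omega_02^{-k}. \tag{9}$$
These conditions are closed, and the fourth line of (2) bounds the points independently of $I$. So $Z$ is compact. By Proposition 1, it projects onto $\mathcal C$. Each $\theta^{(k)}$ is continuous on $Z$, since $x_0^{(k)}>0$ there. Lemma 2 applies again.

*2 ⇒ 3.* For each rational $q$, write $\{I\in\mathcal F\mid p^*(I)>q\}$ as a countable union of compact sets. Apply Lemma 3 to all the resulting pairs. If there are none, every gauge is adequate on $\mathcal F$.

*3 ⇒ 4.* This is Theorem 1.

*3 ⇒ 1.* Given $a_k$, select an instance $I_k$ with $\|I_k-a_k\|_\infty\le2^{-k}$. Select a feasible point of its embedding $(\mathrm E_\Psi)$ that satisfies (9), and let $M_k$ be the value of $\theta$ at that point. If $a$ is a name of $I$, then $I_k$ exists and $\|I_k-I\|_\infty\le2y_0^{(k)}$. The selected points are thus weakly centered up to data errors. By Theorem 1 and Remark 2, $M_k\to p^*(I)$. □

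**Remark 4** Lemma 2 with $Z=\mathcal C$ shows that item 2 is also necessary for any method whose estimates are continuous functions of the exact data. Methods that perform exact equality tests on real data are not covered by the necessity statement.

### 5.1 Examples

We first show that the condition holds widely. For o-minimal structures on the real field we refer to [4]. Such a structure is *polynomially bounded* if each definable function of one variable is eventually bounded by a power. The semialgebraic sets form a polynomially bounded structure, and this remains so after adjoining real power functions [11]. The exponential cone is definable in an o-minimal structure [18].

**Corollary 1** *Let $\mathcal K$ be a proper cone.*

1. *For every countable family of instances, some gauge is adequate for all its members. For every finite Borel measure on $\mathcal I$, some gauge is adequate for almost every instance.*
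2. *If $\mathcal K$ is definable in an o-minimal structure, then some gauge is adequate for all instances. If the structure is polynomially bounded, then $\Psi=\exp$ is such a gauge.*
3. *Suppose that $\mathcal K$ is strictly convex, meaning that $x,a\in\mathcal K$ and $x+a\notin\operatorname{int}\mathcal K$ force $x$ and $a$ to be linearly dependent. Then some gauge is adequate for all instances.*

**Proof.**

1. Countable sets are $\sigma$-compact, so the first claim follows from Theorem 2. For the second, note that
$$\{p^*>q\}=\bigcup_{m\ge1}\bigcap_{N\ge1}\{\rho(\cdot,q+1/m,N)>0\}$$
is a Borel set. By inner regularity, it differs from a $\sigma$-compact subset by a null set. Apply Lemma 3 to these subsets for rational $q$.

2. The set $\{p^*>q\}$ is definable. It is therefore a finite union of cells, which are locally closed and hence $\sigma$-compact. Theorem 2 applies. In the polynomially bounded case, let $q<p^*(I)$. The definable function $1/\rho(I,q,\cdot)$ is eventually bounded by a power of $R$, so $\exp$ is adequate.

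3. Let $U_1$ be the set of instances for which $b+\mathcal A$ meets $\operatorname{int}\mathcal K$, and let $U_2$ be the set for which $\mathcal A\cap\mathcal K=\{0\}$. Both are open in $\mathcal I$. We verify item 2 of Theorem 2 on $U_1$, on $U_2$, and on the closed remainder $W$.

   On $U_1$, we have $p^*>q$ exactly when some dual feasible $z$ satisfies $b^Tz<-q$. This describes the projection of a $\sigma$-compact set. On $U_2$, the feasible sets are locally uniformly bounded. Hence $p^*$ is lower semicontinuous there, and $\{p^*>q\}$ is relatively open.

   An instance in $W$ has a unit vector $a\in\mathcal A\cap\mathcal K$. If $x$ is feasible, then $x+a$ is feasible and not interior. So $x$ is a multiple of $a$, which forces $b=0$. Thus $p^*=\infty$ on the $\sigma$-compact set $W\cap\{b\ne0\}$. On $W\cap\{b=0\}$, the feasible set is the ray through $a$. There $p^*=0$ on the closed subset where $c^Ta\ge0$, and $p^*=-\infty$ elsewhere. □

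Item 2 covers the semidefinite, second-order, copositive and hyperbolicity cones, as well as power cones, with the single choice $\Psi=\exp$. Item 3 needs no definability. The condition of Theorem 2 can nevertheless fail.

**Example 1 (No method converges)** Let $\Delta\subset[0,1]$ be the Cantor set, let $\varphi$ be the Cantor function, and put $g(s)=\int_0^s\varphi$. The function $g$ is convex and continuously differentiable. Let $\mathcal K_0\subset\mathbb R^3$ be the proper cone generated by
$$\{(s,t,1)\mid 0\le s\le1,\ g(s)\le t\le1\}.$$
For $\tau\in\Delta$, put
$$a(\tau)=(\tau,g(\tau),1),\qquad a'(\tau)=(1,\varphi(\tau),0).$$
Let $I(\tau)$ be the instance with $c=0$ whose affine space is the line $a'(\tau)+\mathbb R\,a(\tau)$. It depends continuously on $\tau$, so these instances form a compact family.

The point $a'(\tau)+\beta a(\tau)$ lies in $\mathcal K_0$ if and only if
$$\beta>0,\qquad \tau+1/\beta\le1,\qquad g(\tau+1/\beta)\le g(\tau)+\varphi(\tau)/\beta .$$
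By convexity, the last inequality means that $\varphi$ is constant on $[\tau,\tau+1/\beta]$. Hence $I(\tau)$ is feasible exactly when $\tau$ belongs to the set $L$ of left endpoints of the intervals removed in constructing $\Delta$. So $p^*=0$ on $L$, and $p^*=\infty$ on $\Delta\setminus L$.

The set $L$ is countable and dense in $\Delta$. If $\Delta\setminus L$ were $\sigma$-compact, then $\Delta$ would be a countable union of closed sets that are nowhere dense in $\Delta$. This contradicts Baire's theorem. Item 2 of Theorem 2 therefore fails, and no finite-precision method converges to $p^*$ on this family. Dimension three is the smallest possible, since proper cones of lower dimension are polyhedral and Corollary 1 applies to them.

**Example 2 (Solvable instances)** The obstruction persists when all instances have optimal solutions. Over $\mathcal K_0\times\mathbb R_+$, minimize the last coordinate on the plane
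$$\{(\alpha a'(\tau)+\beta a(\tau),\,1-\alpha)\mid\alpha,\beta\in\mathbb R\}.$$
By Example 1, a feasible point with $\alpha>0$ exists only for $\tau\in L$, and then $\alpha=1$ is possible. So the minimum is attained, and it equals $0$ on $L$ and $1$ on $\Delta\setminus L$.

Normalizing the objective so that $c\in\mathcal A$ subtracts a continuous function $\kappa(\tau)$ from this value. Hence
$$\Delta\setminus L=\bigcup_{q\in\mathbb Q}\big(\{p^*>q\}\cap\{\kappa>\tfrac12-q\}\big),$$
and the sets $\{p^*>q\}$ cannot all be $\sigma$-compact.

## 6 Optimal Solutions

Theorem 1 does not tell whether the infimum is attained. We now show that this question is itself about the optimal value of a conic program.

Let $N^*(I)$ be the least Euclidean norm of an optimal solution of (P), with $N^*(I)=\infty$ if there is none. When $N^*(I)$ is finite, the optimal solution $x^*$ of least norm is unique. Consider
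$$(\mathrm P^\sharp)\qquad
\begin{array}{ll}
\inf & c^T\xi+b^T(\zeta-h)\\
\text{s.t.} & \xi-\lambda b\in\mathcal A,\quad \zeta-h-\lambda c\in\mathcal A^\perp,\quad \eta=1,\\
& \xi\in\mathcal K,\quad\zeta\in\mathcal K^*,\quad\|h\|\le\eta,\quad\lambda\ge0 .
\end{array}$$
This is the homogeneous model of (P) and (D), with a dual residual $h$ of norm at most one.

The variables $(\xi,\zeta,h,\eta,\lambda)$ range over a proper cone $\mathcal K^\sharp$, the product of $\mathcal K$, $\mathcal K^*$, a second-order cone and a half-line. The affine space is $b^\sharp+\mathcal A^\sharp$. Here $b^\sharp=(0,0,0,1,0)$, and $\mathcal A^\sharp$ is the kernel of the surjective linear map
$$(\xi,\zeta,h,\eta,\lambda)\mapsto\big(\xi-P_{\mathcal A}\xi+P_{\mathcal A}(\zeta-h)-\lambda(b+c),\ \eta\big).$$
Let $c^\sharp$ be the projection of $(c,b,-b,0,0)$ onto $\mathcal A^\sharp$. On $b^\sharp+\mathcal A^\sharp$ it defines the stated objective.

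We thus obtain an instance $I^\sharp$ over $\mathcal K^\sharp$. By surjectivity, the map $I\mapsto I^\sharp$ is locally Lipschitz. Adequacy for $I^\sharp$ refers to a fixed vector $e^\sharp\in\operatorname{int}(\mathcal K^\sharp)^*$.

**Lemma 4** *For every instance $I$, the program $(\mathrm P^\sharp)$ is feasible and $p^*(I^\sharp)=-N^*(I)$.*

**Proof.** The point $b^\sharp$ is feasible and has value zero.

Suppose that $x^*$ exists, and take any feasible point of $(\mathrm P^\sharp)$. Then $(x^*+\xi)/(1+\lambda)$ is feasible for (P), so $c^T\xi\ge\lambda c^Tx^*$. From $(x^*-b)^T(\zeta-h-\lambda c)=0$ we obtain
$$b^T(\zeta-h)=\zeta^Tx^*-h^Tx^*-\lambda c^Tx^*\ge-\|x^*\|-\lambda c^Tx^* .$$
Adding the two inequalities gives $p^*(I^\sharp)\ge-N^*$.

For the reverse inequality, let $0\le\tau<N^*$ and put $B=\{x\in\mathcal K\mid\|x\|\le\tau\}$. We define a point $w$ and a polyhedron $S\ni w$ that is disjoint from $B$.

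- If (P) is infeasible, put $w=b$ and $S=b+\mathcal A$.
- If (P) is feasible, the compact set $B$ contains no optimal solution. So there is a feasible $w$ whose value is below that of every feasible point in $B$. Put $S=\{x\in b+\mathcal A\mid c^Tx\le c^Tw\}$.

Strict separation gives a vector $g$ with $\sup_Sg^Tx<\min_Bg^Tx$. Since $g^Tx$ is bounded above on $S$, we can write $g=\lambda c+a$ with $a\in\mathcal A^\perp$ and $\lambda\ge0$. In the infeasible case we can take $\lambda=0$.

Put $\xi=\lambda w\in\mathcal K$. By Moreau's decomposition, $g=\zeta-h$ with $\zeta\in\mathcal K^*$, $h\in\mathcal K$ and $\zeta^Th=0$. The homogeneous linear constraints of $(\mathrm P^\sharp)$ then hold, and
$$c^T\xi+b^T(\zeta-h)=g^Tw<\min_Bg^Tx\le-\tau\|h\| .$$
Multiply $(\xi,\zeta,h,\lambda)$ by $1/\|h\|$, or by a large number if $h=0$, and set $\eta=1$. This gives a feasible point of value below $-\tau$. □

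Let $(\mathrm E^\sharp_\Psi)$ be the embedding of the lifted version of $(\mathrm P^\sharp)$, and let $\theta^\sharp$ denote its quotient $\theta$. Let $s\in\mathbb R^n$ be the block of its dual variable $\tilde z$ that corresponds to $\zeta$.

**Theorem 3** *Let $\mathcal K$ be a proper cone.*

1. *Let $\Psi$ be adequate for $I^\sharp$, and consider a sequence for $(\mathrm E^\sharp_\Psi)$ that is weakly centered up to data errors. Then $\theta^{\sharp(k)}\to-N^*(I)$. If (P) has an optimal solution, then*
$$\lim_{k\to\infty}s^{(k)}/x_0^{(k)}=x^* .$$
2. *Let $\mathcal F\subseteq\mathcal I$ be $\sigma$-compact. Some gauge is adequate for all $I^\sharp$ with $I\in\mathcal F$ if and only if some finite-precision method converges to $N^*$ on $\mathcal F$.*

**Proof.**

1. The first claim follows from Theorem 1 and Lemma 4. Since $(\mathrm P^\sharp)$ is feasible, we also have $z_0\to0$, and hence $\epsilon=y_0/x_0\to0$.

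   Suppose that $N^*<\infty$, and put $X=s/x_0$. Fix
$$\lambda\ge0,\quad \xi\in(\lambda b+\mathcal A)\cap\mathcal K,\quad \zeta\in\mathcal K^*,\quad \|h\|\le1,\quad a\in\mathcal A^\perp .$$
Then $w=(\xi,\zeta,h,1,\lambda)$ lies in $\mathcal K^\sharp$. The point $w'=(\xi,h+\lambda c+a,h,1,\lambda)$ lies in $b^\sharp+\mathcal A^\sharp$, and its objective value is $c^T\xi+b^Ta$.

   Append the coordinates $1$ and $\Psi((e^\sharp)^Tw)$ to both points, obtaining $\tilde w$ and $\tilde w'$. We have
$$0\le\tilde z^T\tilde w=\tilde z^T\tilde w'+s^T(\zeta-h-\lambda c-a).$$
Applying (5) to $\tilde w'$ and dividing by $x_0$ gives
$$c^T\xi+b^Ta+X^T(\zeta-h-\lambda c-a)\ \ge\ \theta^\sharp-O(\epsilon)\ =\ -N^*-o(1). \tag{10}$$

   Let $h$ run through the coordinate vectors and their negatives, with the other parameters zero. Then (10) shows that $X^{(k)}$ is bounded. Any cluster point $\bar X$ satisfies (10) with right-hand side $-N^*$. We vary the parameters separately, keeping the others zero.

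   - Varying $\zeta$ gives $\bar X\in\mathcal K$.
   - Varying $a$ gives $\bar X\in b+\mathcal A$.
   - Varying $h$ gives $\|\bar X\|\le N^*$.
   - Taking $\xi=\lambda\bar w$, with $\bar w$ feasible for (P), and letting $\lambda\to\infty$ gives $c^T\bar X\le c^T\bar w$.

   So $\bar X$ is an optimal solution of norm at most $N^*$. Therefore $\bar X=x^*$.

2. Suppose that a method converges to $N^*$. The argument for 1 ⇒ 2 in Theorem 2 shows that each set $\{I\in\mathcal F\mid-N^*(I)>q\}$ is $\sigma$-compact. So is its image under the continuous map $I\mapsto I^\sharp$. By Lemma 4, Theorem 2 applies to the family of all $I^\sharp$ with $I\in\mathcal F$, and it supplies the gauge.

   Conversely, given the gauge, use the construction for 3 ⇒ 1 with $I_k^\sharp$ in place of $I_k$, and change the sign of the estimate. The data errors are $O(2^{-k})$, because $I\mapsto I^\sharp$ is locally Lipschitz. □

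If $\mathcal K$ is definable in an o-minimal structure, then so are $\mathcal K^*$ and $\mathcal K^\sharp$. Combining Theorems 1 and 3 with Corollary 1 gives the following classification.

**Corollary 2** *Let $\mathcal K$ be a proper cone that is definable in an o-minimal structure. There are gauges, independent of the instance, for which Table 1 is valid for every instance and all sequences for $(\mathrm E_\Psi)$ and $(\mathrm E^\sharp_\Psi)$ that are weakly centered up to data errors. If the structure is polynomially bounded, both gauges may be taken to be $\exp$.*

| Sequence for $(\mathrm E_\Psi)$ | Sequence for $(\mathrm E^\sharp_\Psi)$ | Status of (P) |
|---|---|---|
| $\liminf z_0>0$ | not needed | strongly infeasible |
| $z_0\to0$ and $\theta\to+\infty$ | not needed | weakly infeasible |
| $\theta\to-\infty$ | not needed | unbounded |
| $\theta$ has a finite limit | $\theta^\sharp\to-\infty$ | $p^*=\lim\theta$, not attained |
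| $\theta$ has a finite limit | $\theta^\sharp$ has a finite limit | $p^*=\lim\theta$, attained at $\lim s/x_0$ |

Table 1: The five cases are exhaustive and mutually exclusive.

Exchanging the roles of (P) and (D) gives the same information about the dual. In particular, when both programs are feasible, it gives the duality gap $p^*+d^*$.

## 7 Conclusions

Two additional variables turn the lower bound (1) into a limit equal to the optimal value, provided that the gauge grows fast enough. On a $\sigma$-compact family, a single such gauge exists exactly when some finite-precision method can obtain the optimal value as a limit. A second embedding has the same property for the least norm of an optimal solution, and it produces that solution. For semialgebraic cones, the exponential gauge suffices for both embeddings and all instances. For the cone of Example 1, no gauge and no finite-precision method works on all instances.

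These results concern limits only. They give no stopping rule and no rate, and the iterates are in general only asymptotically feasible. Outside the polynomially bounded case, we have proved the existence of a gauge without giving a procedure to compute it. Finding the slowest adequate gauges for particular cones, and the rates they yield, remains open here.
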